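# An Õ(n^{1/3}k^{2/3}) Guarantee for Agnostic Learning of k-of-r Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-of-$r$ function over $\{0,1\}^n$ is positive when at least $k$ of $r$ chosen literals are true. For $k=1$ these are the disjunctions, which Awasthi, Blum and Sheffet [1] learn agnostically to within a factor of about $n^{1/3}$ of the best error. They asked whether this extends to $k$-of-$r$ functions, where weak learning was not known even when the best error is $n^{-0.99}$. We give an algorithm that, under an arbitrary distribution and for every $k$, achieves error

$$O(n^{1/3}k^{2/3}\log^6 n)\cdot \mathrm{OPT}_k+\epsilon .$$

Here $\mathrm{OPT}_k$ is the error of the best $j$-of-$r$ function with $\min(j,r-j+1)\le k$, and $r$ is unrestricted. The algorithm is improper, and its running time is a fixed polynomial whose exponent does not depend on $k$. This answers the question for all $k\le n^{0.98}$. The balanced case $k=\Theta(n)$ remains open.

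## 1 Introduction

A $k$-of-$r$ function is an unweighted vote among $r$ literals that passes with $k$ votes. Without noise such functions are easy to learn, for instance by linear programming or by Winnow [11]. In the *agnostic* setting the labels are arbitrary. We then want a hypothesis of error at most $c\cdot\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the error of the best function in the class and the ratio $c$ is as small as possible.

For disjunctions, ratios far below $n$ are known. Peleg [13] obtained $\tilde O(\sqrt n)$ through the Red-Blue Set Cover problem [3]. Awasthi, Blum and Sheffet [1] obtained $O(n^{1/3+\alpha})$ for every constant $\alpha>0$. Chlamtáč, Makarychev and Vakilian [4] later obtained $\tilde O(n^{1/3})$ with a disjunction as the hypothesis. Diakonikolas, Kane and Ren [7] give smaller ratios in subexponential time.

Much less is known for larger thresholds. Writing a $k$-of-$r$ function as a disjunction of conjunctions of size $k$ gives a ratio of about $n^{k/3}$, which is already linear at $k=3$. General methods for halfspaces give $O(n/\log n)$ [10]. Methods for halfspaces of margin $\gamma$ [12, 2] give ratios within logarithmic factors of $1/\gamma$, and the margin here can be as small as $\Theta(1/n)$. Daniely, Linial and Shalev-Shwartz [6] raised the possibility that $n/\mathrm{polylog}(n)$ is the best ratio for halfspaces in general. See [5, 9] for hardness results.

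The paper [1] ends by singling out $k$-of-$r$ functions as the class to which its technique does not seem to extend. The difficulty is that a relevant variable may be true in many *correctly* labeled negative examples. Its frequency among the negatives then says little about how often it occurs in the *incorrectly* labeled ones. In this work we overcome this difficulty whenever the threshold is polynomially smaller than $n$.

### 1.1 Our Results

Let $\mathcal C_k$ be the class of $j$-of-$r$ functions over literals with $1\le j\le r$ and $\min(j,r-j+1)\le k$. It contains every "at least $k$" rule and every "all but fewer than $k$" rule, on any number of literals. Let $\mathrm{OPT}_k=\min_{f\in\mathcal C_k}\mathbf{err}_{\mathcal D}(f)$.

**Theorem 1** *There is an algorithm that, given $k,\epsilon,\delta$ and random examples from an arbitrary distribution $\mathcal D$ over $\{0,1\}^n\times\{1,-1\}$, runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and with probability at least $1-\delta$ outputs a hypothesis $h$ (not necessarily in $\mathcal C_k$) with*

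$$\mathbf{err}_{\mathcal D}(h)\le O(n^{1/3}k^{2/3}\log^6 n)\cdot\mathrm{OPT}_k+\epsilon .$$

*The polynomial and the hidden constant do not depend on $k$.*

For $k=1$ this recovers the exponent of [1, 4]. The exponent stays $1/3$ for all $k=n^{o(1)}$. For $k\le n^{1-b}$ the ratio is $\tilde O(n^{1-2b/3})$. In particular, if $k\le n^{0.98}$ and $\mathrm{OPT}_k\le n^{-0.99}$, we reach error $n^{-\Omega(1)}$. For $k=\Theta(n)$ the theorem gives nothing new.

As in [1], the main step is a weak learner.

**Theorem 2** *There are an absolute constant $c>0$ and an algorithm running in time $\mathrm{poly}(n,\log(1/\delta))$ with the following property. For every $k$ and every $\mathcal D$ with $\mathrm{OPT}_k\le c/(n^{1/3}k^{2/3}\log^6 n)$, with probability at least $1-\delta$ the algorithm outputs $h$ with*

$$\mathbf{err}_{\mathcal D}(h)\le \frac12-\frac{c}{n^2}.$$

The idea is as follows. Let $\eta$ bound the error of the best function. Its vote count correlates with the label unless the misclassified ("bad") negative examples receive very many votes. We therefore modify the count. A relevant variable may withhold its vote on a region of the cube, provided that every example in that region is given $k$ extra votes. Positive examples are then unharmed, and the price of the region is $k$ times its negative mass. Suppose we find cheap regions, from a polynomial-size list, on which to withhold most of the votes cast on bad negatives. Then the modified count correlates with the label, and so does one of its terms.

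The regions come from a procedure that we call Split. Suppose each relevant variable occurs in bad negatives of total mass about $a$. Given a set $U$ of variables and a number $\theta$, Split discards some variables and sets aside a region of negative mass about $|U|a/\theta$. Every other example has at most $\theta$ ones among the remaining variables. For disjunctions this is Markov's inequality. For larger $k$ the same bound holds, with the same $a$, even though relevant variables may have negative mass far above $a$. The point is to count only occurrences in examples with more than $\theta$ ones. A correctly labeled negative of this kind has fewer than $k$ relevant ones, so such examples can cause only about $k|U|/\theta$ relevant variables to be discarded.

We use Split twice. Ignore logarithms, and let $\rho$ be the target ratio. First we take $U=[n]$ and pay $\rho\eta$, which leaves examples with at most $t\approx kna/(\rho\eta)$ ones. Then we guess a bad negative example and take $U$ to be its ones. The new region and the votes that remain on bad negatives cost $kta/\theta+\theta\eta$, which is about $\sqrt{kta\eta}$ for the best $\theta$. About $\eta/a$ guesses handle all the relevant variables, for a total of $\eta\sqrt{k^2n/\rho}$. This equals $\rho\eta$ when $\rho=n^{1/3}k^{2/3}$.

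Guessing a bad negative example and slicing the data by the intersection with it is the central idea of [1]. Deleting dense examples and dense variables alternately, at geometrically decreasing scales, follows Lemma 3.1 of [4] and the bucketing step of [1]. The new ingredients are the rule by which Split discards variables, its analysis in Lemma 3(c), and the modified vote count.

Section 2 fixes notation. Section 3 proves Theorem 2, first for a sparse special case and then in general, and derives Theorem 1 by boosting. Section 4 discusses what remains open.

## 2 Notation and Preliminaries

We identify $x\in\{0,1\}^n$ with the set of its ones, and we make three simplifications.

* We add the negation of every variable as a new variable, which doubles $n$. The best function then has the form $c^{opt}(x)=1\iff|x\cap S|\ge j$.
* The complement of a $j$-of-$r$ function is an $(r-j+1)$-of-$r$ function of the negated literals. The weak learner will try both signs of the labels, so we may assume $j\le k$. It will not use the value of $k$, and the hypothesis of Theorem 2 gets weaker as $k$ decreases. So we may assume $j=k\le n$.
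* By adding dummy variables, we may assume that $n$ exceeds a sufficiently large absolute constant.

The variables in $S$ are *relevant*. A labeled example is *good* if $c^{opt}$ classifies it correctly, and *bad* otherwise. Put

$$L=\lceil 3\log_2 n\rceil,\qquad \rho=n^{1/3}k^{2/3},\qquad \eta=\frac{1}{10^5L^6\rho}.$$

Note that $k\le\rho\le n$.

We work with a fixed training set of $m$ examples, each of mass $1/m$, and write $\widehat{\mathbf E}$ for the average over it. Until the end of Section 3.3 we assume that the bad examples have total mass at most $\eta$. For $A\subseteq\{0,1\}^n$ and $i\in[n]$, define:

* $\mu(A)$, the mass of the negative examples in $A$;
* $\mu_i(A)$, the mass of the negative examples in $A$ with $x_i=1$;
* $\beta_i(A)$, the mass of the bad negative examples in $A$ with $x_i=1$.

The algorithm can compute $\mu$ and $\mu_i$. The quantities $\beta_i$ appear only in the analysis.

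A pair $(\theta,\phi)$ is *admissible* if both are powers of two, $1\le\theta\le2^L$, and $2^{-L}\le\phi\le1$. Since $n$ is large,

$$2^L\ge\max\{512L^2n,\ 16Ln^2,\ n/\eta\}.\tag{1}$$

## 3 Proof of Theorem 1

We first prove Theorem 2. Section 3.1 describes Split and the weak learner. Section 3.2 constructs the modified vote count for a group of relevant variables on a sparse part of the data. Section 3.3 reduces the general case to that one.

### 3.1 Splitting Off Dense Examples

**Algorithm 1** $\mathrm{Split}(A,U,\theta,\phi)$.

**Input:** A set $A\subseteq\{0,1\}^n$, a set $U\subseteq[n]$, and an admissible pair $(\theta,\phi)$.

**Step 1:** Let $A_0=A$ and $U_0=U$. For $0\le j\le L$ let $t_j=2^{L-j}\theta$ and $\phi_j=2^{L-j}\phi$.

**Step 2:** For $j=0,\dots,L-1$, let

$$
\begin{aligned}
M_j&=\{x\in A_j: |x\cap U_j|>\theta\},\\
U_{j+1}&=\{i\in U_j:\mu_i(M_j)\le\phi_{j+1}\},\\
A_{j+1}&=\{x\in A_j:|x\cap U_{j+1}|\le t_{j+1}\}.
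\end{aligned}
$$

**Step 3:** Let $M_L=\emptyset$, and output all of these sets.

The sets $A_j$ and $M_j$ are subsets of the whole cube, represented by the inequalities that define them. The *region* of the run is $A\setminus A_L$. The *level* of $i\in U$ is the largest $j$ with $i\in U_j$. A relevant variable is *exceptional* for the run if its level $j$ is less than $L$ and $\beta_i(M_j)<\phi_j/4$. Such a variable was discarded mainly because of good examples.

**Lemma 3** *Every run of Split has the following properties.*

*(a) $|x\cap U_j|\le t_j$ for all $j$ and all $x\in A_j$.*

*(b) $\mu(A\setminus A_L)\le L|U|\phi/\theta$.*

*(c) At most $4kL|U|/\theta$ variables are exceptional.*

**Proof:** Part (a) holds for $j=0$ because $t_0\ge n$, and for $j>0$ by definition.

For (b), take $x\in A_j\setminus A_{j+1}$. Then $|x\cap U_{j+1}|>t_{j+1}\ge\theta$, so $x\in M_j$. Hence

$$t_{j+1}\,\mu(A_j\setminus A_{j+1})\le\sum_{i\in U_{j+1}}\mu_i(M_j)\le|U|\phi_{j+1}.$$

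Since $\phi_{j+1}/t_{j+1}=\phi/\theta$, summing over $j$ gives (b).

For (c), fix $j<L$. Every $i\in U_j$ has $\mu_i(M_j)\le\phi_j$. For $j=0$ this is because $\phi_0\ge1$. For $j>0$ it follows from $M_j\subseteq M_{j-1}$ and the definition of $U_j$. Each example in $M_j$ has more than $\theta$ ones in $U_j$, so

$$\mu(M_j)\le|U|\phi_j/\theta .$$

Let $E$ be the set of exceptional variables of level $j$. Each $i\in E$ has $\mu_i(M_j)>\phi_j/2$ and $\beta_i(M_j)<\phi_j/4$. It therefore occurs in good negative examples of $M_j$ of total mass more than $\phi_j/4$. A good negative example contains fewer than $k$ relevant variables, so

$$|E|\,\phi_j/4\le k\,\mu(M_j)\le k|U|\phi_j/\theta .$$

Thus $|E|\le4k|U|/\theta$. Summing over the $L$ levels gives (c). ■

**Definition 4** *A* primary run *is a run $\mathrm{Split}(\{0,1\}^n,[n],\theta,\phi)$. For $0\le j\le L$, its sets $M_j$ and $A_j\setminus M_j$ are* primary slices, *each with* variable set *$U_j$.*

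*A* secondary run *is a run $\mathrm{Split}(A,e\cap V,\theta,\phi)$, where $A$ is a primary slice with variable set $V$, $e$ is a negative training example, and $(\theta,\phi)$ is any admissible pair. Its set $A_L$ is a* secondary slice.

*A* test *is one of the following $\{0,1\}$-valued functions:*

* *the constant $1$;*
* *$\mathbf 1[x\in R]$, where $R$ is the region of a primary or secondary run;*
* *$x_i\cdot\mathbf 1[x\in K]$, where $i\in[n]$ and $K$ is a primary or secondary slice.*

There are $O(L^3)$ primary slices and $O(mL^5)$ secondary runs. So all tests can be listed and evaluated in time $\mathrm{poly}(n,m)$.

**Algorithm 2** The weak learner.

**Input:** A training set of $m$ examples $(x,y)$.

**Step 1:** List all tests. Reverse the labels, add the resulting tests to the list, and restore the labels.

**Step 2:** Choose a listed test $\tau$ that maximizes $|\widehat{\mathbf E}[y\,\tau(x)]|$.

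**Step 3:** On each of the sets $\{\tau=1\}$ and $\{\tau=0\}$, predict the majority label of the training examples in that set.

### 3.2 Sparse Instances

The next definition records where variables cast their votes and what this costs.

**Definition 5** *Let $T\subseteq S$ and let $A$ be a primary slice. A* cover *of $(T,A)$ consists of a slice $K_i\subseteq A$ for each $i\in T$, and a list $\mathcal R$ of at most $|T|$ regions, such that $A\setminus K_i\subseteq\bigcup_{R\in\mathcal R}R$ for every $i\in T$. Its* cost *is*

$$\sum_{i\in T}\beta_i(K_i)+k\sum_{R\in\mathcal R}\mu(R).$$

The *trivial cover* takes $K_i=A$ for all $i$ and uses no regions. Its cost is $\sum_{i\in T}\beta_i(A)$.

Let $A$ be a primary slice with variable set $V$, let $T\subseteq S\cap V$, and let $\eta/n\le a\le\eta$. We call $(T,A)$ an *$a$-sparse instance* if

1. $a/2<\beta_i(A)\le a$ for all $i\in T$, and
2. $|x\cap V|\le t$ for all $x\in A$, where $t=16Lkna/(\rho\eta)$.

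**Lemma 6** *Every $a$-sparse instance has a cover of cost at most $2053L^3\rho\eta$.*

**Proof:** We assign slices to the variables of $T$ in steps. Let $T'$ be the set of variables still unassigned, and let $s=|T'|$. If $sa\le\rho\eta$, we give $T'$ the trivial cover, at cost at most $\rho\eta$, and stop.

Otherwise put $q=sa/\eta$, so that $q>\rho$. We have $\sum_{i\in T'}\beta_i(A)>sa/2$, and the bad examples have mass at most $\eta$. Hence some bad negative example $e\in A$ satisfies

$$|e\cap T'|>q/2 .$$

Since $\rho^3=k^2n$, we have

$$\theta^*:=\frac{16kLt}{\rho}=\frac{256L^2\rho a}{\eta}.$$

Choose powers of two $\theta\in[\theta^*,2\theta^*)$ and $\phi\in(2a,4a]$. We check that this pair is admissible. From $t\ge|e\cap T'|>\rho/2$ we get $\theta\ge1$. Also $\theta\le512L^2n$ and $\eta/n\le\phi\le4\eta\le1$, so (1) applies.

Consider the secondary run $\mathrm{Split}(A,e\cap V,\theta,\phi)$, and write $A_j,U_j,M_j$ for its sets. Since $|e\cap V|\le t$, Lemma 3(c) bounds the number of exceptional variables by

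$$4kLt/\theta\le\rho/4<q/4 .$$

If $i\in e\cap T'$ has level $j<L$, then

$$\beta_i(M_j)\le\beta_i(A)\le a<\phi/2\le\phi_j/4,$$

so $i$ is exceptional. Therefore the set $G=T'\cap U_L$ has more than $q/4$ elements. We assign $K_i=A_L$ to every $i\in G$, and add the region $A\setminus A_L$ to $\mathcal R$.

We now bound the cost of this step. By Lemma 3(a), an example in $A_L$ contains at most $\theta$ variables of $G$. Hence

$$\sum_{i\in G}\beta_i(A_L)\le\theta\eta\le512L^2\rho a .$$

By Lemma 3(b),

$$k\,\mu(A\setminus A_L)\le kLt\phi/\theta\le\rho\phi/16\le\rho a/4 .$$

So the step costs at most $513L^2\rho a$. Since $|G|>sa/(4\eta)$, this is at most $2052L^2\rho\eta\cdot|G|/s$.

Each step decreases $s$ by $|G|\ge1$. So there are at most $|T|$ regions, and the fractions $|G|/s$ sum to at most $1+\frac12+\dots+\frac1n\le L$. Adding the cost of the final trivial cover proves the lemma. ■

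### 3.3 General Instances

We next use primary runs to cut an arbitrary training set into sparse instances.

**Lemma 7** *There are disjoint slices $K_i,K_i'$ for each $i\in S$, and a list $\mathcal R$ of at most $3n$ regions, such that:*

*(a) every $x$ that lies in no region of $\mathcal R$ belongs to $K_i\cup K_i'$ for all $i\in S$;*

*(b) $\displaystyle\sum_{i\in S}\big(\beta_i(K_i)+\beta_i(K_i')\big)+k\sum_{R\in\mathcal R}\mu(R)\le\frac1{10}$.*

**Proof:** We proceed in rounds. Let $T\subseteq S$ be the set of variables that have not yet received their slices, and let $s=|T|\ge1$. Choose powers of two

$$\theta\in\Big[\frac{8kLn}{s},\frac{16kLn}{s}\Big),\qquad \phi\in\Big(\frac{\theta\rho\eta}{2kn},\frac{\theta\rho\eta}{kn}\Big].$$

Then $1\le\theta\le16Ln^2$ and $\eta/n\le\phi\le16L\rho\eta\le1$, so the pair is admissible by (1).

Take the primary run with these parameters and add its region to $\mathcal R$. By Lemma 3(b), this region contributes at most $kLn\phi/\theta\le L\rho\eta$ to the sum in (b). By Lemma 3(c), at most $4kLn/\theta\le s/2$ variables are exceptional. We postpone the exceptional variables of $T$ to the next round and assign slices to all the others.

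Fix $j\in\{0,\dots,L\}$, and let $T_j$ be the set of non-exceptional variables of $T$ that have level $j$. The complement of $A_j$ lies in the region just added. So it suffices to cover $(T_j,M_j)$, which gives the slices $K_i$, and to cover $(T_j,A_j\setminus M_j)$, which gives the slices $K_i'$. We add the regions of these covers to $\mathcal R$.

Let $A$ be either $M_j$ or $A_j\setminus M_j$. For each $a=\eta2^{-b}$ with $0\le b\le\lfloor\log_2n\rfloor$, form the bucket

$$T_{j,a}=\{i\in T_j: a/2<\beta_i(A)\le a\}.$$

The variables in no bucket have $\beta_i(A)<\eta/n$, so their trivial cover costs at most $\eta$. A bucket with $|T_{j,a}|\,a\le\rho\eta$ also gets the trivial cover, at cost at most $\rho\eta$. We claim that for every other bucket, $(T_{j,a},A)$ is $a$-sparse. Only the second condition needs checking.

*Case $A=M_j$.* The bucket is nonempty, so $M_j\neq\emptyset$ and $j<L$. Any $i\in T_{j,a}$ is non-exceptional, so $\phi_j\le4\beta_i(M_j)\le4a$. By Lemma 3(a), every $x\in A$ satisfies

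$$|x\cap U_j|\le t_j=\phi_j\,\frac{\theta}{\phi}\le\frac{8kna}{\rho\eta}.$$

*Case $A=A_j\setminus M_j$.* Here $sa\ge|T_{j,a}|\,a>\rho\eta$. So every $x\in A$ satisfies

$$|x\cap U_j|\le\theta<\frac{16kLn}{s}<\frac{16Lkna}{\rho\eta}.$$

For $j=L$, the first inequality is Lemma 3(a).

This proves the claim, and Lemma 6 covers these buckets.

There are $2(L+1)$ choices of $j$ and $A$. Each gives at most $L$ groups of variables, counting those in no bucket as one group. So a round costs at most

$$L\rho\eta+2(L+1)L\cdot2053L^3\rho\eta\le10^4L^5\rho\eta .$$

Each round at least halves $s$, so there are at most $L$ rounds. The total cost is at most $10^4L^6\rho\eta=1/10$. Each variable takes part in two covers, so the number of regions is at most $2n+L\le3n$. ■

**Lemma 8** *If the bad examples have mass at most $\eta$, then some test $\tau$ satisfies $|\widehat{\mathbf E}[y\,\tau(x)]|\ge1/(24kn)$.*

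**Proof:** With the slices and regions of Lemma 7, define

$$v(x)=\sum_{i\in S}x_i\big(\mathbf 1[x\in K_i]+\mathbf 1[x\in K_i']\big),\qquad w(x)=k\sum_{R\in\mathcal R}\mathbf 1[x\in R],$$

and let $g=v+w-k+\frac12$.

Since $K_i$ and $K_i'$ are disjoint, $0\le v(x)\le|x\cap S|$. If $w(x)=0$, then $v(x)=|x\cap S|$ by Lemma 7(a). Otherwise $w(x)\ge k$. In both cases $v(x)+w(x)\ge\min(|x\cap S|,k)$. This gives the following bounds.

* On a good positive example, $y\,g(x)\ge\frac12$.
* On a bad positive example, $y\,g(x)\ge\frac12-k$.
* On a good negative example, $v(x)\le k-1$, so $y\,g(x)\ge\frac12-w(x)$.
* On a bad negative example, $y\,g(x)\ge\frac12-v(x)-w(x)$.

The total mass of $v$ on bad negatives plus that of $w$ on all negatives is the sum in Lemma 7(b). Since $k\eta\le\rho\eta\le10^{-5}$,

$$\widehat{\mathbf E}[y\,g(x)]\ge\frac12-k\eta-\frac1{10}\ge\frac14 .$$

The function $g$ is a linear combination of tests. The absolute values of its coefficients sum to at most $2n+3kn+k\le6kn$, and the lemma follows. ■

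**Proof of Theorem 2:** Choose $c$ small enough that the hypothesis of the theorem implies $\mathbf{err}_{\mathcal D}(c^{opt})\le\eta/2$.

The tests depend on the training set, but they come from a small fixed family. The sets of a run are determined by its starting set $A$, by $\theta$, and by the chain $U_0\supseteq\dots\supseteq U_L$. There are at most $(L+2)^n$ such chains. A test involves at most two runs, so over all training sets there are only $2^{O(n\log n)}$ possible tests.

Take $m=O\big(n^4(n\log n+\log(1/\delta))\big)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ each of the following is within $1/(100n^2)$ of its value under $\mathcal D$:

* the training error of $c^{opt}$;
* $\widehat{\mathbf E}[y\,\tau(x)]$ and $\widehat{\mathbf E}[y\,(1-\tau(x))]$, for every possible test $\tau$.

Since $1/(100n^2)\le\eta/2$, the bad examples then have mass at most $\eta$. By Lemma 8, the output $h$ of Algorithm 2 satisfies

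$$\widehat{\mathbf E}[y\,h(x)]=|\widehat{\mathbf E}[y\,\tau(x)]|+|\widehat{\mathbf E}[y\,(1-\tau(x))]|\ge\frac1{24n^2}.$$

Hence

$$\mathbf E_{\mathcal D}[y\,h(x)]\ge\frac{1}{24n^2}-\frac{2}{100n^2}\ge\frac1{50n^2},$$

that is, $\mathbf{err}_{\mathcal D}(h)\le\frac12-\frac1{100n^2}$. The simplifications of Section 2 changed $n$ by at most a constant factor, which we absorb into $c$. ■

### 3.4 Strong Learning

We finish with the same booster as [1]. Call an algorithm a *$(\lambda,\gamma)$-weak learner* for a class $\mathcal C$ if, for every distribution on which some member of $\mathcal C$ has error at most $\lambda$, it outputs with high probability a hypothesis of error at most $\frac12-\gamma$.

**Theorem 9 (Feldman [8], Theorem 3.5; see also [1], Theorem 6)** *Given a $(\lambda,\gamma)$-weak learner for $\mathcal C$ with running time $T$, the algorithm* ABoostDI *produces, for every $\mathcal D$ and $\epsilon>0$ and with high probability, a hypothesis of error at most*

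$$\frac{1}{2\lambda}\min_{f\in\mathcal C}\mathbf{err}_{\mathcal D}(f)+\epsilon .$$

*Its running time is $T\cdot\mathrm{poly}(1/\gamma,1/\epsilon)$.*

Theorem 2 supplies such a learner for $\mathcal C_k$, with $\lambda=c/(n^{1/3}k^{2/3}\log^6n)$ and $\gamma=c/n^2$. To reach confidence $1-\delta$, we repeat $O(\log(1/\delta))$ times and keep the hypothesis that does best on a fresh sample. This proves Theorem 1.

The result extends to weighted votes.

**Corollary 10** *Consider the functions $\sum_i w_i\ell_i(x)\ge k$, where the $\ell_i$ are distinct literals and the $w_i$ are integers in $[0,W]$. Under an arbitrary distribution, this class can be agnostically learned with ratio $O\big((nW)^{1/3}k^{2/3}\log^6(nW)\big)$ in time $\mathrm{poly}(n,W,1/\epsilon,\log(1/\delta))$.*

**Proof:** Make $W$ copies of each variable. Every such function then belongs to $\mathcal C_k$ over the $nW$ new variables, and Theorem 1 applies. ■

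Weights above $k$ can be lowered to $k$ without changing the function. So for arbitrary nonnegative integer weights and threshold $k$, the ratio is $\tilde O(kn^{1/3})$, in time polynomial in $n$ and $k$.

## 4 Future Directions

The main open case is the balanced one, where both $j$ and $r-j$ are $n^{1-o(1)}$. Our argument uses the fact that withholding votes can leave an example at most $k$ short of the threshold, while a bad negative example can exceed the threshold by far more than $k$. For a balanced majority the two quantities are comparable, and a region costs as much as the votes it removes. We do not know how to weakly learn that class when the best error is $n^{-0.99}$.

Our ratio can be written as $k\cdot(n/k)^{1/3}$, up to logarithmic factors, and we prove no matching lower bound. It would be useful to have a general reduction that turns any ratio $n^{b}$ for disjunctions into the ratio $k\cdot(n/k)^{b}$ for $k$-of-$r$ functions.

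Finally, our hypothesis is not itself a vote among literals. For $k=1$ the exponent $1/3$ can be achieved by a proper learner [4]. We do not know whether the same is true for larger $k$.
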